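\documentclass[a4paper]{article}

\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{tikz}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\args}{{\mathcal{A}}}
\newcommand{\attacks}{{\mathcal{R}}}
\newcommand{\values}{{\mathcal{V}}}
\newcommand{\attackers}[1]{\attacks^{-}(#1)}

\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\title{A note on the simple product semantics:\\
a short proof of uniqueness for at most three arguments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amgoud et al.\ showed that a social abstract argumentation framework with at most three arguments has exactly one model under the simple product semantics. We give a proof of a few lines, which treats all attack relations and all votes at once.
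\end{abstract}

\section{Introduction}

In an online debate, the standing of an argument depends on the votes it receives and on the standing of the arguments that attack it. Social abstract argumentation, introduced by Leite and Martins \cite{LM11}, expresses this dependence as a system of equations. When the attacks form cycles, it is not obvious that these equations determine the outcome.

A \emph{social abstract argumentation framework} $\langle \args,\attacks,\values\rangle$ consists of a set of arguments $\args=\{1,\dots,n\}$, an attack relation $\attacks\subseteq\args\times\args$, and a function $\values$ giving the numbers $v_i^+,v_i^-\in\mathbb{N}$ of votes for and against each argument $i$. Self-attacks are allowed, and $\attackers{i}=\{j:(j,i)\in\attacks\}$ is the set of attackers of $i$. The \emph{simple product semantics} fixes some $\epsilon>0$ and gives $i$ the \emph{social support}
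\[
\tau_i=\frac{v_i^+}{v_i^+ + v_i^- +\epsilon}\in[0,1).
\]
The value of $i$ is its support multiplied by the complement of the probabilistic sum of the values of its attackers. Since the probabilistic sum is $u\curlyvee v=1-(1-u)(1-v)$, a \emph{social model} is a vector $x\in[0,1]^n$ such that
\begin{equation}\label{eq:model}
x_i=F_i(x)\quad\text{for all } i\in\args,
\qquad\text{where}\quad
F_i(x)=\tau_i\prod_{j\in\attackers{i}}(1-x_j)
\end{equation}
and an empty product equals $1$. The map $F=(F_1,\dots,F_n)$ reverses the coordinatewise order on $[0,1]^n$, and every model satisfies $x_i\le\tau_i<1$.

Leite and Martins proved that a model always exists, and that it is unique if $|\attackers{i}|\,\tau_i<1$ for all $i$ \cite[Theorems 12 and 13]{LM11}. They conjectured that this condition could be dropped. Amgoud et al.\ \cite{ABC17} refuted the conjecture with four arguments and showed that it holds for at most three \cite[Proposition 1]{ABC17}. Their proof works out the case of three mutually attacking arguments with distinct positive supports, and describes the other cases as similar. It eliminates two unknowns by solving quadratic equations, and then shows that the resulting product of radical expressions is convex by analysing its second derivative. We are not aware of any other proof.

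In this note we compare two models directly, without solving any equation (Section~\ref{sec:proof}). We borrow two ideas. The first is to bound one fixed point below by a multiple of another. This device is classical for concave operators \cite{Kra64}. Pu et al.\ \cite{PLZL14} used such a scaling argument for the categoriser semantics, and it was extended to wider families of semantics in \cite{OYL22,LOY24}. The second is to conclude by comparing a convex function with a chord, as in \cite{ABC17} and in the textbook analysis of extinction in branching processes. What we add is the observation that, with at most three arguments, one of two distinct models exceeds the other on a single argument. That argument supplies the scaling factor, and convexity is then needed only for a product of linear factors. Section~\ref{sec:discussion} comments on the role of the hypotheses.

\section{Two distinct models require four arguments}
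\label{sec:proof}

\begin{proposition}\label{prop:main}
Let $n\le3$. For every attack relation $\attacks$ and all $\tau_1,\dots,\tau_n\in[0,1)$, the system \eqref{eq:model} has exactly one solution in $[0,1]^n$. In particular, under the simple product semantics, every framework with at most three arguments has exactly one social model.
\end{proposition}

\begin{proof}
\emph{Uniqueness.} Suppose that $x\ne y$ are solutions. The sets $\{i:x_i>y_i\}$ and $\{i:x_i<y_i\}$ are disjoint and $n\le 3$, so after exchanging $x$ and $y$ if necessary, the first has at most one element. It is not empty, since $x\le y$ would give $x=F(x)\ge F(y)=y$ and hence $x=y$. Call its element $k$, and put
\[
t=\frac{1-x_k}{1-y_k}\in(0,1).
\]
In each product $F_i(x)$, the factor $1-x_k$, if present, equals $t(1-y_k)$, and every other factor $1-x_j$ is at least $1-y_j$. Thus $F_i(x)\ge tF_i(y)$ for all $i$, that is, $x\ge ty$.

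The polynomial $g(s)=F_k(sy)=\tau_k\prod_{j\in\attackers{k}}(1-sy_j)$ is convex on $[0,1]$, because each term of its second derivative is a product of $\tau_k$, two factors $-y_j$, and nonnegative factors. Since $g(0)=\tau_k<1$ and $g(1)=y_k$, we get
\begin{equation}\label{eq:chain}
x_k=F_k(x)\;\le\; F_k(ty)=g(t)\;\le\;(1-t)\tau_k+ty_k\;<\;1-t(1-y_k)=x_k,
\end{equation}
a contradiction.

\emph{Existence.} The map $F$ is continuous from $[0,1]^n$ to itself, and by Brouwer's theorem every such map has a fixed point.
\end{proof}

The proof is complete, but a reader who prefers to avoid Brouwer's theorem can deduce existence from uniqueness by induction on $n\le3$, the case $n=0$ being trivial. Fix $x_n=s\in[0,1]$. The first $n-1$ equations again form a system of type \eqref{eq:model}, with $\tau_i$ replaced by $(1-s)\tau_i$ whenever $n$ attacks $i$. By induction and uniqueness, it has exactly one solution $z(s)\in[0,1]^{n-1}$. The map $z$ is continuous: if $s_m\to s$, every limit point of the bounded sequence $z(s_m)$ solves the system for $s$, and so equals $z(s)$. The continuous function $s-F_n(z(s),s)$ is at most $0$ at $s=0$ and positive at $s=1$. It therefore vanishes at some $s$, and $(z(s),s)$ solves \eqref{eq:model}.

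\medskip

The bound of three cannot be raised. For completeness we recall the counterexample of \cite[Example 1]{ABC17}, and verify it exactly for every $\epsilon>0$.

\begin{example}[Several models with four arguments]\label{ex:four}
Give each argument of Figure~\ref{fig:square} the same number $v^+>3\epsilon$ of votes for, and none against. The common support $\tau$ then satisfies $1<c<4/3$, where $c=1/\tau$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[arg/.style={circle,draw,thick}]
\node[arg] (n1) at (0,1.5) {$1$};
\node[arg] (n2) at (1.5,1.5) {$2$};
\node[arg] (n3) at (1.5,0) {$3$};
\node[arg] (n4) at (0,0) {$4$};
\draw[<->,thick] (n1) -- (n2);
\draw[<->,thick] (n2) -- (n3);
\draw[<->,thick] (n3) -- (n4);
\draw[<->,thick] (n4) -- (n1);
\end{tikzpicture}
\caption{A square of mutual attacks.}
\label{fig:square}
\end{figure}

\noindent The polynomial $X^2-(2-c)X+(c-1)^2$ has discriminant $c(4-3c)>0$, so it has distinct real roots $p,q$. They lie in $(0,1)$, because their product is positive and their sum $2-c$ lies in $(0,1)$. Moreover,
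\[
(1-q)^2=(p+c-1)^2=(2-c)p+2(c-1)p=cp .
\]
Hence $p=\tau(1-q)^2$ and, symmetrically, $q=\tau(1-p)^2$. So $(p,q,p,q)$ and $(q,p,q,p)$ are distinct models. The choice $\epsilon=0.1$, $v^+=1$ gives $p,q=(9\pm\sqrt{77})/20$, which are the values $0.88875$ and $0.01125$ found numerically in \cite{ABC17}. Adding isolated arguments gives a counterexample for every $n\ge4$.
\end{example}

\section{Discussion}
\label{sec:discussion}

The hypothesis $n\le3$ enters the uniqueness proof only to ensure that $\{i:x_i>y_i\}$ has at most one element. The rest of that proof therefore shows that, in a finite framework of any size, \emph{each of two distinct models of the simple product semantics exceeds the other on at least two arguments}. This explains why the threshold is $4=2+2$, and Example~\ref{ex:four} attains it.

The strict inequality in \eqref{eq:chain} comes from $\tau_k<1$, which is guaranteed by $\epsilon>0$. If supports equal to $1$ were allowed, the proposition would fail: two mutually attacking arguments of support $1$ have the model $(s,1-s)$ for every $s\in[0,1]$.

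Finally, Proposition~\ref{prop:main} is not an instance of the scaling criterion of \cite[Theorem 3.2]{OYL22}, which gives a unique fixed point in every dimension. That criterion asks for some $\alpha\in(0,1]$ such that $F(tx)\le F(x)/(t+\alpha(1-t))$ for all $x\in[0,1]^n$ and $t\in[0,1]$. For the simple product semantics, this fails at $x=(1,\dots,1)$ and $t=0$ as soon as some attacked argument has positive support.

\end{document}
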